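# Generalized Descent with Alternating Sensitivities for Global Optimization of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves global convergence for Griewank's generalized descent when its sensitivity alternates between two values at suitably distributed random times. The objective function is real analytic on $\mathbb R^n$, $n\ge2$, is not radially symmetric, and grows at least like $\|x\|^d$; both sensitivities exceed $1/d$. From every initial point outside a proper analytic subset, the trajectory almost surely comes arbitrarily close to the target level, or to the global minimum if the target is lower. There are no restarts and no random directions. The proof rests on a nonlinear analogue of the Krylov subspace, which is shown to contain a global minimizer. A discrete version is given for targets below the minimum. The convergence theorem is false for $C^\infty$ functions and for a constant sensitivity.

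**Key Words:** Global optimization, generalized descent, search trajectories, analytic functions, Krylov spaces, random switching.

## 1. Introduction

We consider the problem of finding the global minimum $f^*$ of a function $f:\mathbb R^n\to\mathbb R$ by following a single curve, along which only $f$ and $\nabla f$ are evaluated. The generalized descent method of Griewank (Ref. 1) uses the unit-speed solutions of

$$x''=-e\,(I-x'x'^T)\nabla f(x)/[f(x)-c], \tag{1}$$

where $c$ is a *target level* and $e>0$ a *sensitivity*. These curves can climb, and they cannot stop at a local minimum above the target. Convergence is established in Ref. 1 for homogeneous functions and, with both parameters set exactly, for certain nearly homogeneous ones. In general, a trajectory may circle a poor local minimum forever.

Ref. 1 also explains why a general theorem seems out of reach. A smooth function can be given a new global minimum inside any ball that a method does not visit. A reliable method must therefore cover the space, unless the class of objective functions forbids such changes; see also Stephens and Baritompa (Ref. 2). Griewank names analyticity as one of the few assumptions that forbid them. This raises the question of whether a curve steered by the gradient alone can find the global minimum of a general analytic function.

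We show that it can, if $e$ alternates between two values $e_1<e_2$ by the random rule of Section 2. The two values may be arbitrarily close. We assume that

$$f \text{ is real analytic on } \mathbb R^n,\qquad n\ge2, \tag{2}$$

$$\liminf_{\|x\|\to\infty}f(x)/\|x\|^d>0\qquad\text{for some } d>0. \tag{3}$$

Suppose also that $f$ is not radially symmetric about any point and that $e_1>1/d$. Start in the direction of steepest descent from any point $x_0$ with $f(x_0)>c$, outside a proper analytic set that depends only on $f$. Then, with probability one,

$$\liminf f(x(t))=\max\{c,f^*\}.$$

Nothing is assumed about the number, depth, or degeneracy of the local minima, and $f^*$ need not be known. The theorem gives no bound on the length of the search.

The established convergence theorems for general multimodal functions obtain exploration from an outside source. This source may be random sample points (Ref. 3), noise in every coordinate (Ref. 4), or random restarts of a trajectory (Ref. 5). Energy conserving descent (Ref. 6) is closely related to (1) and adds random changes of direction; Sun, Wang, Hayden, and Blanchet (Ref. 7) analyze its hitting times in one dimension.

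With only scalar randomness, the general theory of switched differential equations (Refs. 8, 9) requires a Lie bracket condition and an accessibility condition. For a related thermostat, Leimkuhler, Noorizadeh, and Theil (Ref. 10) verify the bracket condition for quadratic potentials with distinct frequencies. We assume neither condition. Indeed, for many analytic functions our trajectory never leaves a proper subspace, and part of the problem is to show that a global minimizer is still within its reach.

## 2. Motivation and Definition of the Method

**First-Order Form.** Fix $x_0$ with $f(x_0)>c$ and $\nabla f(x_0)\ne0$, and put

$$\Omega=\{x: f(x)>c\},\qquad \phi=(f-c)/[f(x_0)-c].$$

Equation (1) follows from the system

$$x'=p/\|p\|,\qquad p'=-e\,\|p\|\,\nabla f(x)/[f(x)-c], \tag{4}$$

whose vector field on $\Omega\times(\mathbb R^n\setminus\{0\})$ we call $Y_e$. This system conserves

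$$H=\|p\|\,\phi(x)^e. \tag{5}$$

**Reason for Two Sensitivities.** For constant $e$, further conserved quantities can keep a trajectory away from the target. But $Y_e$ is affine in $e$. A quantity conserved for two values of $e$ is therefore conserved both under straight flight and under the addition of multiples of $\nabla f(x)$ to $p$. We shall see that such quantities cannot hide the minimum of an analytic function. The switching times are chosen so that the combined motion has a measure to which a recurrence argument applies.

**Switching Rule.** Choose a bounded continuous function $L>0$ on $[0,\infty)$ with

$$\int_0^\infty L(H)H^n\,dH<\infty,$$

for instance $L(H)=\exp(-H)$. Let $\tau_1,\tau_2,\dots$ be independent exponential random variables with mean one. Start with

$$x=x_0,\qquad p=p_0=-\nabla f(x_0)/\|\nabla f(x_0)\|,\qquad e=e_1.$$

For $k=1,2,\dots$, carry out the following two steps.

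(i) Follow (4) for the length $\tau_kL(H)$. We call this piece a *leg*.

(ii) Exchange $e$ for the other of the values $e_1,e_2$. Keep $x$ and $p$, and recompute $H$ from (5).

The trajectory is defined on a maximal interval $[0,t_c)$. If $t_c<\infty$, it has a limit $x_c$, since its speed is one. Almost surely, $f(x_c)=c$. Otherwise $\log\|p\|$ and $\log H$ would stay bounded, there would be only finitely many legs, and the solution could be continued.

The method is invariant under rigid motions and under positive scaling of $f-c$. The displacement $x(t)-x_0$ always lies in the span of the gradients met so far.

**Related Constructions.** The switching rule is a balance condition of the kind used in simulated tempering (Ref. 11). The gradient products of Section 3 occur in the work of McLachlan and Murua (Ref. 12) on the Lie algebra generated by kinetic and potential energy. Our reduced space is modeled on a construction of Mendes and Radeschi (Ref. 13) for algebras of polynomials that contain $\|x\|^2$ and are closed under the Laplacian. The rank argument in Lemma 4.3 is Krener's (Ref. 14). Its combination with analyticity is familiar from random splitting (Ref. 15).

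## 3. Krylov Spaces of an Analytic Function

Write $\Gamma(a,b)=\nabla a^T\nabla b$. Let $\mathcal A$ be the smallest set of functions that contains $f$ and the constants and is closed under sums, products, and $\Gamma$. Define

$$D_x=\{\nabla a(x):a\in\mathcal A\},\qquad r=\max_x\dim D_x .$$

We call $x$ *regular* if $\dim D_x=r$, and *singular* otherwise. The singular points are the common zeros of the Gram determinants

$$\det[\Gamma(a_i,a_j)]_{i,j\le r},\qquad a_1,\dots,a_r\in\mathcal A, \tag{6}$$

which themselves belong to $\mathcal A$. For analytic $f$, they form a proper analytic set. Thus, the set $\mathcal R$ of regular points is open and dense and has full measure. The identity

$$\nabla\Gamma(a,b)=\nabla^2a\,\nabla b+\nabla^2b\,\nabla a$$

shows that $D_x=\{0\}$ at stationary points. Hence, $\nabla f\neq0$ on $\mathcal R$ unless $f$ is constant.

**Lemma 3.1.** Let $f$ be analytic, let $a\in\mathcal A$, and let $x=z+t\nabla a(z)$ with $z\in\mathbb R^n$ and $t\in\mathbb R$. If $x$ is regular, then $\nabla a(z)\in D_x$.

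**Proof.** Locally, for small $t$, the equation $x=z+t\nabla a(z)$ defines $z$ as an analytic function of $(x,t)$. Put

$$S(x,t)=a(z)+\tfrac12t\|\nabla a(z)\|^2.$$

Differentiation gives $\nabla_xS=\nabla a(z)$ and $\partial_tS=-\frac12\|\nabla_xS\|^2$. The coefficients of $S=\sum_k t^ks_k(x)$ therefore satisfy

$$s_0=a,\qquad (k+1)s_{k+1}=-\tfrac12\sum_{i=0}^k\Gamma(s_i,s_{k-i}),$$

and so belong to $\mathcal A$. Thus, $\nabla a(z)=\sum_k t^k\nabla s_k(x)\in D_x$ for $(z,t)$ in a nonempty open set.

Since $\dim D_x\le r$, we have on that set

$$\nabla a(z)\wedge\nabla b_1(z+t\nabla a(z))\wedge\dots\wedge\nabla b_r(z+t\nabla a(z))=0$$

for all $b_1,\dots,b_r\in\mathcal A$. The left side is analytic on $\mathbb R^{n+1}$, so it vanishes everywhere. If $x$ is regular, choose the $b_i$ so that their gradients form a basis of $D_x$. ∎

**Theorem 3.1.** *Krylov Property.* Let $f$ be analytic and attain its infimum. For every regular $x$, the affine space $x+D_x$ contains a global minimizer of $f$.

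**Comments on Theorem 3.1.** If $f$ is quadratic with Hessian $B$ and $g=\nabla f(x)$, then $D_x$ is the span of $g,Bg,B^2g,\dots$. In this case, the conclusion is the fact behind the finite termination of conjugate gradients. The theorem extends it to nonconvex analytic functions, at all regular points.

**Proof.** For $t>0$, let $z_t$ minimize $tf(z)+\frac12\|z-x\|^2$. Then $x=z_t+t\nabla f(z_t)$, so $z_t\in x+D_x$ by Lemma 3.1. Comparison with a global minimizer $x^*$ gives

$$t[f(z_t)-f^*]+\tfrac12\|z_t-x\|^2\le\tfrac12\|x^*-x\|^2 .$$

The points $z_t$ are bounded, and every cluster point as $t\to\infty$ is a global minimizer in $x+D_x$. ∎

**Reduced Space.** From now on, we assume (2) and (3). Write $x\sim y$ if $a(x)=a(y)$ for all $a\in\mathcal A$. The equivalence classes are compact by (3), and $\mathcal R$ is a union of classes by (6). Let $Q$ be the set of regular classes and $\pi:\mathcal R\to Q$ the projection. Functions that are constant on classes are also regarded as functions on $Q$. We take $x_0$ to be regular and define $\rho(x)$ as the distance from $x_0$ to the class of $x$.

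**Lemma 3.2.** (i) $Q$ is an analytic Riemannian manifold of dimension $r$, possibly disconnected, with $\langle da,db\rangle=\Gamma(a,b)$ for $a,b\in\mathcal A$. The differential of $\pi$ is isometric on $D_x$ and zero on $D_x^\perp$. Each regular class is a submanifold with normal spaces $D_x$.

(ii) If $x$ is regular, the points of a regular class nearest to $x$ lie in $x+D_x$.

(iii) For a constant $C$, all $R>0$, and all measurable $\psi\ge0$ on $Q$,

$$\operatorname{vol}\{\rho\le R\}\le CR^r,\qquad \int_Q\psi\,d\mathrm{vol}\le\int_{(x_0+D_{x_0})\cap\mathcal R}\psi\circ\pi . \tag{7}$$

**Proof.** (i) At a regular point $x$, choose $\alpha=(a_1,\dots,a_r)$ with invertible Gram matrix $G$. On a suitable neighborhood of $x$, the map $\alpha$ is a submersion with connected fibers onto a ball. The gradient of each $b\in\mathcal A$ is there a combination of the $\nabla a_i$. Hence, $b=\beta\circ\alpha$ with $\beta$ analytic. Within this neighborhood, the classes are thus the fibers of $\alpha$.

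We have

$$(\partial_i\beta)\circ\alpha=\sum_j(G^{-1})_{ij}\,\Gamma(a_j,b).$$

By induction, every derivative of $\beta$, composed with $\alpha$, is an element of $\mathcal A$ divided by a power of $\det G$. The same formulas hold near any $y\sim x$. The functions $\beta$ obtained at $x$ and $y$ therefore have the same Taylor series, and they agree on a ball independent of $b$. So points near $x$ and near $y$ with the same value of $\alpha$ are equivalent.

It follows that $\pi$ is open and that the maps $\alpha$ define analytic charts. The space $Q$ is Hausdorff because $\mathcal A$ separates its points. The metric with matrix $G^{-1}$ has the stated properties.

(ii) If $z$ is a nearest point, then $x-z$ is normal to its class. Thus, $x-z=\nabla a(z)$ for some $a\in\mathcal A$, and Lemma 3.1 applies.

(iii) By (ii), $\pi$ maps the regular part of $x_0+D_{x_0}$ onto $Q$. The image of the part within distance $R$ of $x_0$ contains $\{\rho\le R\}$. By (i), the Jacobian of this map is at most one in absolute value. The area formula gives (7). ∎

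## 4. Mathematical Properties of the Reduced System

The initial state of the method belongs to the manifold

$$\mathcal E=\{(x,p):x\in\mathcal R,\ p\in D_x\}.$$

In a chart, write $p=\sum_i\eta_i\nabla a_i(x)$, and put $\Pi(x,p)=(\alpha(x),\eta)$. This defines a surjective submersion $\Pi:\mathcal E\to T^*Q$ that preserves $\|p\|$. Two states have the same image exactly when they give the same values to all the functions

$$a(x),\qquad p^T\nabla a(x),\qquad a\in\mathcal A. \tag{8}$$

Since $p^Tdx=\eta^Td\alpha$, the symplectic form $\omega$ of $\mathbb R^{2n}$ restricts on $\mathcal E$ to the pullback of the symplectic form $\bar\omega$ of $T^*Q$.

We write $X_F$ for the Hamiltonian vector field of a function $F$. With $K=\frac12\|p\|^2$,

$$Y_e=\phi^{-e}X_H=\|p\|^{-1}X_K+e\|p\|(f-c)^{-1}X_f. \tag{9}$$

Let $\Lambda$ be the Liouville measure on $T^*Q$. Let $N\subset T^*Q$ be the open set on which $f>c$ and $p\ne0$, and put $\nu=\Lambda/\|p\|$ on $N$. Trajectories may pass through singular points. The next lemma shows that this does not disturb the reduction.

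**Lemma 4.1.** Let $\xi(t)=(x(t),p(t))$ be a maximal solution of (4) with $\xi(0)\in\mathcal E$.

(i) The point $x(t)$ is regular except for a discrete set of $t$. Whenever it is regular, $\xi(t)\in\mathcal E$.

(ii) The interval of existence and the values of the functions (8) along the solution depend only on $\Pi\xi(0)$.

(iii) For each $t$, the induced map $\Phi_t:\Pi\xi(0)\mapsto\Pi\xi(t)$ is a diffeomorphism between open subsets of $N$ that preserves $\nu$. The initial states for which $x(t)$ exists but is singular form a null set in $N$.

The same statements hold for the straight flight $(x+tp,p)$, with $T^*Q$ and $\Lambda$ in place of $N$ and $\nu$.

**Proof.** (i) The field $X_K$ is tangent to $\mathcal E$ by Lemma 3.1, and $X_f$ is tangent because $\nabla f(x)\in D_x$. So $\xi(t)\in\mathcal E$ for small $t$. The analytic identities $p\wedge\nabla b_1(x)\wedge\dots\wedge\nabla b_r(x)=0$, with $b_i\in\mathcal A$, then persist for all $t$. A determinant $\Delta$ of the form (6) that is nonzero at $x(0)$ has only isolated zeros along the solution.

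(ii) By the relation between $\omega$ and $\bar\omega$, the map $\Pi$ carries $Y_e$ to the field on $N$ given by the same formula (9). Two solutions with the same initial image therefore have the same image for small $t$. By analyticity, the functions (8) agree as long as both solutions exist. A solution ends only when $f$ tends to $c$, so they end together.

(iii) Local sections of $\Pi$ show that $\Phi_t$ is analytic. Its inverse is $\Phi_{-t}$.

The form $dH\wedge\omega^{r-1}$ is closed, and its contraction with $Y_e$ is zero. It is therefore preserved by (4) on all of $\Omega\times(\mathbb R^n\setminus\{0\})$, including the states over singular points. Consequently, $\Phi_t$ preserves $dH\wedge\bar\omega^{r-1}$. Up to a constant, this form is the contraction of the volume form $\phi^e\bar\omega^r$ with $Y_e$. Since $\Phi_t$ also preserves the nonvanishing field $Y_e$, it preserves $\phi^e\Lambda$. Division by $H$ gives the invariance of $\nu$.

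Finally, $\Delta(x(t))$ is an analytic function of $\Pi\xi(0)$. It does not vanish identically near the given state, because $\Delta(x(t+s))\ne0$ for small $s\ne0$. Its zeros near that state thus form a null set.

For the straight flight, the arguments are the same, and $\omega$ itself is preserved. ∎

**Lemma 4.2.** (i) The function $\rho$ is Lipschitz on $\mathcal R$ with constant one.

(ii) If $f$ is not radially symmetric about any point, then $r\ge2$.

**Proof.** (i) Let $x,y$ be regular. By Lemma 3.2(ii), there is an $a\in\mathcal A$ with $x+\nabla a(x)\sim y$ and $\|\nabla a(x)\|\le\|x-y\|$. Let $\tilde x\sim x$ be nearest to $x_0$. The states $(x,\nabla a(x))$ and $(\tilde x,\nabla a(\tilde x))$ have the same image under $\Pi$. By Lemma 4.1, $\tilde x+\nabla a(\tilde x)\sim y$. Hence, $\rho(y)\le\rho(x)+\|x-y\|$.

(ii) Suppose that $r=1$. A connected component $M$ of a regular class is then a compact hypersurface with unit normal $u=\nabla f/\|\nabla f\|$. By Lemma 4.1, the function $\gamma(t)=f(x+tu(x))$ does not depend on $x\in M$. Together with Lemma 3.1, this gives

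$$\nabla f(x+tu(x))=\gamma'(t)u(x).$$

Differentiating along a principal direction $v$ with $du(v)=\kappa v$, we find

$$(1+t\kappa)\,\nabla^2f(x+tu(x))\,v=\gamma'(t)\kappa v.$$

So either $\kappa=0$ or $\gamma'(-1/\kappa)=0$. The principal curvatures thus take only countably many values and are constant on $M$. By Alexandrov's theorem (Ref. 16), a compact connected embedded hypersurface of constant mean curvature is a sphere. Since $f(x+tu(x))=\gamma(t)$, the function $f$ is radially symmetric about its center. ∎

**Lemma 4.3.** Let $V_1,V_2$ be smooth vector fields on an open subset of $T^*Q$. Suppose that $X_K$ and $X_f$ are combinations of them with smooth coefficients.

(i) A bounded function $h$ with $V_1h=V_2h=0$ in the sense of distributions is almost everywhere equal to a locally constant function.

(ii) From a point at which $V_1\ne0$, follow $V_1,V_2,V_1,\dots$ for the times $t_1,\dots,t_{2r}$. The endpoint, as a function of these times, has rank $2r$ at some positive values of the $t_i$.

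**Proof.** (i) The smooth functions $F$ with $X_Fh=0$ form an algebra that is closed under Poisson brackets and contains $K$ and $f$. For $a,b\in\mathcal A$,

$$\{a,K\}=p^T\nabla a,\qquad \{b,\{a,K\}\}=\Gamma(a,b).$$

So this algebra contains all the functions (8). Among them are local coordinates at every point of $T^*Q$. Their Hamiltonian fields span the tangent space, which proves (i).

(ii) The same reasoning applies to the functions $F$ for which $X_F$ is tangent to a given submanifold. Hence, no submanifold of dimension less than $2r$ is everywhere tangent to both $V_1$ and $V_2$.

Suppose that the endpoint of the first $i<2r$ arcs has rank $i$ somewhere, as it does for $i=1$. Locally, it sweeps out an $i$-dimensional submanifold tangent to the field used last. At some point of this submanifold, the other field is not tangent. A short further arc from there raises the rank to $i+1$. ∎

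By (9), Lemma 4.3 applies on $N$ to $Y_{e_1}$ and $Y_{e_2}$, in either order.

## 5. Global Convergence Properties

In this section, $f$ is not radially symmetric, so that $r\ge2$, and $1/d<e_1<e_2$. We write $H_j$ and $\Phi^j_t$ for the objects belonging to $e_j$.

By Lemma 4.1, all switches occur almost surely at regular points. The method therefore projects to a Markov process $Z_t$ on $N\times\{1,2\}$, defined for all but a discrete set of $t<t_c$. Put

$$P_th=\mathbb E[h(Z_t);\,t<t_c],$$

regarded as a function of the initial state. Let $m$ be the measure equal to $L(H_j)\,\nu$ on $N\times\{j\}$. Integration over $p\in\mathbb R^r$ shows that the projection of $m$ to $Q$ is a finite constant times $w\,d\mathrm{vol}$, where

$$w=\phi^{-e_1(r-1)}+\phi^{-e_2(r-1)}. \tag{10}$$

**Lemma 5.1.** For $t>0$ and measurable $h\ge0$, we have $\int P_th\,dm\le\int h\,dm$.

**Proof.** Consider paths with $k$ switches before $t$. Let their legs have the lengths $t_0,\dots,t_k$, with sum $t$, and let $L_i$ be the value of $L(H)$ on leg $i$. If the initial state is distributed according to $m$, the density of these paths with respect to $\nu\,dt_0\cdots dt_{k-1}$ is

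$$L_0L_k\prod_{i=0}^kL_i^{-1}\exp(-t_i/L_i).$$

This expression is unchanged when the order of the legs is reversed. By Lemma 4.1(iii), we may use the final state instead of the initial one as the variable of integration. We obtain $m$ at the final state, multiplied by the probability density of a path of the process that follows the fields backward. Integrating this density over the lengths and summing over $k$ gives at most one. ∎

**Lemma 5.2.** Let $h:N\times\{1,2\}\to[0,1]$ be measurable, with $h\le P_th$ almost everywhere for each $t>0$. Suppose that, for some $b>c$, we have $h=0$ wherever $f<b$.

(i) If $b>f^*$, then $h=0$ almost everywhere.

(ii) If $c<f^*$, then $h$ is almost everywhere constant.

**Proof.** *Step 1: $h$ is constant along paths.* Let $\zeta_R$ be the function $2-\rho/R$, truncated to $[0,1]$, and let $\Sigma_R=\{R\le\rho\le2R\}$. The speed of the trajectory is one. By Lemma 4.2(i), for $t<t_c$,

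$$\zeta_R(Z_0)h^2(Z_t)\le\zeta_R(Z_t)h^2(Z_t)+R^{-1}\int_0^t1_{\Sigma_R}(Z_s)\,ds .$$

The integral $\int\zeta_Rh^2\,dm$ is finite by (7) and (10), because $w$ is bounded where $f\ge b$. Lemma 5.1 therefore yields

$$\int\zeta_R\,[P_t(h^2)-h^2]\,dm\le t\,m(\Sigma_R)/R. \tag{11}$$

On $\Sigma_R$, we have $\|x-x_0\|\ge R$. For large $R$, relations (3), (7), and (10) give

$$m(\Sigma_R)/R\le C\,R^{(r-1)(1-e_1d)}\longrightarrow0 .$$

The bracket in (11) is nonnegative, since $P_t(h^2)\ge(P_th)^2\ge h^2$. Thus, $P_t(h^2)=h^2$ almost everywhere. With $h(Z_t)$ read as zero for $t\ge t_c$,

$$\mathbb E\big[(h(Z_t)-h(Z_0))^2\big]=P_t(h^2)-2hP_th+h^2\le0 .$$

*Step 2: $h$ is locally constant.* Write $h_j=h(\cdot,j)$. Paths without a switch show that $h_j\circ\Phi_t^j=h_j$ almost everywhere on the domain of $\Phi^j_t$. Paths with one switch then show that $h_1=h_2$ almost everywhere. This common function is annihilated by $Y_{e_1}$ and $Y_{e_2}$.

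By Lemma 4.3(i), it agrees almost everywhere with a locally constant function $\bar h$ on $N$. Since $r\ge2$, the fibers of $N$ over $Q$ are connected, so $\bar h$ depends only on the class of $x$. By continuity, $\bar h\circ\Phi_t^j=\bar h$ holds on the entire domain of $\Phi_t^j$, for both signs of $t$.

*Step 3: $\bar h$ is constant along straight flights.* Let $x\ne y$ be regular, let $y-x\in D_x$, and suppose that the segment between them lies in $\Omega$. It is tra1ced by a solution of

$$Y_0=(e_2Y_{e_1}-e_1Y_{e_2})/(e_2-e_1).$$

By the Lie–Trotter product formula in $\mathbb R^{2n}$, there are chains of forward $Y_{e_1}$-arcs and backward $Y_{e_2}$-arcs that start at $(x,y-x)$ and end arbitrarily near $(y,y-x)$. By Lemma 4.1(i), small successive changes of the arc lengths put all their endpoints in $\mathcal E$. Step 2 then gives $\bar h(x)=\bar h(y)$.

*Step 4: conclusion.* In case (i), let $x$ be regular with $f(x)\ge b$. By Theorem 3.1, a segment in $x+D_x$ leads to a global minimizer. The singular points on it are isolated. Before leaving $\Omega$, it therefore passes through a regular point $y$ with $f(y)<b$. Thus, $\bar h(x)=\bar h(y)=0$.

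In case (ii), $\Omega=\mathbb R^n$. By Lemma 3.2(ii), a segment in $x_0+D_{x_0}$ leads from $x_0$ to any regular class. So $\bar h$ is constant. ∎

**Theorem 5.1.** *Global Convergence.* Let $f$ satisfy (2) and (3) and not be radially symmetric about any point. Let $1/d<e_1<e_2$, let $x_0$ be regular, and let $c<f(x_0)$. Then each of the following statements holds with probability one.

(i) We have

$$\liminf_{t\to t_c}f(x(t))=\max\{c,f^*\}.$$

(ii) The trajectory has finite length and converges to a point of $f^{-1}(c)$ in either of these cases:

- (a) $c>f^*$, and $\nabla f\ne0$ on $f^{-1}(c)$;
- (b) $c=f^*$, $e_1>\frac12$, and the global minimizers form a submanifold, possibly a finite set, on whose normal spaces $\nabla^2f$ is positive definite.

(iii) If $c<f^*$ and $e_1d>r/(r-1)$, then, for any given bounded measurable $\psi$,

$$\lim_{T\to\infty}\frac1T\int_0^T\psi(f(x(t)))\,dt=\int_Q\psi(f)\,w\,d\mathrm{vol}\Big/\int_Qw\,d\mathrm{vol}.$$

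**Comments on Theorem 5.1.** For a radially symmetric function, the trajectory is a straight ray, which may point away from the minimizers. The full line through this ray contains a global minimizer, so the excluded case is a problem in one variable.

The method need not cover $\mathbb R^n$. Suppose that $f$ depends only on $\|x\|^2$ and on $k$ linear forms, which need not be known. Then the trajectory stays in a subspace of dimension at most $k+1$. With $L(H)=\exp(-H)$, it behaves exactly as it would for the restriction of $f$ to that subspace, however large $n$ is.

If $r=n$, the integrals in (iii) may be taken over $\mathbb R^n$ with Lebesgue measure. Indeed, for regular $x\sim y$, the map $O:\nabla a(x)\mapsto\nabla a(y)$ is orthogonal, and $f(x+v)=f(y+Ov)$ for all $v$ by Lemma 4.1. The regular classes are therefore the orbits of the Euclidean symmetry group of $f$, which is then finite and acts freely on $\mathcal R$.

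**Proof.** We first show that, from every state in $N\times\{1,2\}$, the state after $2r$ legs has an absolutely continuous distribution on the event that these legs are completed.

Lift the initial state to $\mathcal E$. Let $\mathcal T\subset(0,\infty)^{2r}$ be the set of leg lengths for which the path stays in $\Omega$. This set is open. It is connected by induction on the number of legs, because the admissible lengths of each leg form an interval. The endpoint $(x,p)\in\mathbb R^{2n}$ is analytic on $\mathcal T$. By Lemma 4.3(ii), there are $a_1,\dots,a_r\in\mathcal A$ such that the Jacobian of

$$(t_1,\dots,t_{2r})\mapsto\big(a_i(x),\ p^T\nabla a_i(x)\big)_{i\le r}$$

is nonzero somewhere. It is thus nonzero almost everywhere on $\mathcal T$.

By Lemma 4.1(i), the ends of all legs lie in $\mathcal E$ on an open subset of $\mathcal T$ of full measure. So the projected endpoint is a local diffeomorphism into $N$ almost everywhere on $\mathcal T$. Since the random leg lengths have a joint density, the assertion follows.

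(i) Fix $b>\max\{c,f^*\}$. Let $h$ be the probability, as a function of the initial state, that $f(x(t))\ge b$ throughout. The Markov property gives $h\le P_th$. By Lemma 5.2(i), $h=0$ almost everywhere. By the absolute continuity just proved, $h=0$ everywhere. Apply this at the start of every leg, and let $b$ decrease to $\max\{c,f^*\}$ along a sequence.

(ii) We adapt the estimates of Ref. 1, Section 3. In case (a), put $y(t)=f(x(t))-c$. On every leg,

$$y''=x'^T\nabla^2f\,x'-e\,(\|\nabla f\|^2-y'^2)/y .$$

For small $y$, the Hessian is bounded and $\|\nabla f\|$ is bounded away from zero.

In case (b), let $\hat x$ be the minimizer nearest to $x$, and put $y=\|x-\hat x\|$. As $y\to0$, we have

$$\nabla^2(\tfrac12y^2)\preceq[1+o(1)]I,\qquad \frac{(x-\hat x)^T\nabla f}{f-c}\to2,\qquad \frac{y\|\nabla f\|}{f-c}=O(1).$$

Equation (1) therefore gives

$$yy''+y'^2\le1-2e_1+o(1)+C|y'|.$$

In both cases, there are $\eta\in(0,y(0))$ and $\sigma>0$ such that $y''\le-1$ whenever $y\le\eta$ and $|y'|\le\sigma$. By (i), there is a first time $t_1$ with $y(t_1)=\eta$, and then $y'(t_1)\le0$. Since $y'$ is continuous at the switches,

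$$y'(t)\le-\min\{t-t_1,\sigma\},\qquad t_1\le t<t_c .$$

Hence, $t_c<\infty$, and the limit point lies in $f^{-1}(c)$.

(iii) Here $t_c=\infty$, and $m$ is finite by (3), (7), and (10). Lemma 5.1 then implies that $m$ is invariant. Lemma 5.2(ii), with $b=f^*$, shows that it is ergodic. Birkhoff's theorem gives the stated limit from almost every state. The absolute continuity after $2r$ legs gives it from the prescribed state. ∎

## 6. Discrete Form of the Method

The guarantee does not require the exact solution of a differential equation. Let $c<f^*$, fix one sensitivity $e$, and put $U=\frac12\phi^{-2e}$. The solutions of

$$\dot x=p,\qquad \dot p=\nabla U(x)$$

with $H=1$ trace the solutions of (1). We use a leapfrog step with separate stepsizes for the two equations. Their varying ratio takes the place of the varying sensitivity.

Fix $\delta>0$, and start at $(x_0,p_0)$. At each iteration, draw $s$ and $\kappa$ independently and uniformly from $(0,\delta)$, and compute

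$$\tilde p=p+\tfrac12\kappa\nabla U(x),\qquad x^+=x+s\tilde p,\qquad p^+=\tilde p+\tfrac12\kappa\nabla U(x^+). \tag{12}$$

Let $H^+$ be the value of (5) at $(x^+,p^+)$. Move to this state with probability $\min\{1,L(H^+)/L(H)\}$. Otherwise, move to $(x,-p)$. This is the acceptance and reversal rule of guided Monte Carlo (Ref. 17), used without any random renewal of $p$. An iteration costs one evaluation of $f$ and $\nabla f$.

**Theorem 6.1.** *Convergence of the Iteration.* Let $f$ satisfy (2) and (3), let $c<f^*$ and $e>1/d$, and let $x_0$ be regular. For every $\delta>0$, the iterates satisfy $\liminf_k f(x_k)=f^*$ with probability one.

**Proof.** Denote the map (12) by $T_{s,\kappa}$ and the reversal of $p$ by $J$. By Lemma 4.1, $T_{s,\kappa}$ induces an invertible map of $T^*Q$, defined almost everywhere, that preserves $\Lambda$. Moreover,

$$JT_{s,\kappa}J=T_{-s,-\kappa}=T_{s,\kappa}^{-1}. \tag{13}$$

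An iteration is thus a Metropolis step for the involution $JT_{s,\kappa}$, followed by $J$. It preserves $\mu=L(H)\Lambda$. The total mass of $\mu$ is a constant times $\int_Q\phi^{-er}\,d\mathrm{vol}$, which is finite by (3) and (7).

Let $h$ be a bounded function invariant under the transition operator. By stationarity, the variance of its increment over one iteration is zero. All acceptance probabilities are positive, so $h\circ T_{s,\kappa}=h$ almost everywhere for almost all $(s,\kappa)\in(0,\delta)^2$.

The maps preserve $\Lambda$ and converge almost everywhere when their parameters converge. The identity therefore extends to $\kappa=0$ and to $s=0$. By Lemma 4.3(i), $h$ is locally constant up to a null set. It is also invariant under straight flights, and so is constant by Lemma 3.2(ii). Hence, $\mu$ is ergodic. From almost every state, each set $\{f<b\}$ with $b>f^*$ is almost surely visited infinitely often.

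It remains to treat the prescribed state. A run of rejections alternates between two states with positive acceptance probabilities, so infinitely many steps are accepted. Fix the pattern of acceptances and rejections up to the $2r$th acceptance. By (13), the resulting state is, up to $J$, the image of $(x_0,p_0)$ under $2r$ maps $T_{\pm s,\pm\kappa}$.

This image is analytic in its parameters on all of $\mathbb R^{4r}$, and it lies in $\mathcal E$ for almost all of them. Each factor can be made a pure flight or a pure change of $p$. By Lemma 4.3(ii), the projected image has rank $2r$ somewhere. As in the proof of Theorem 5.1, its distribution is absolutely continuous. There are only countably many patterns, which completes the proof. ∎

## 7. Examples and Counterexamples

**Test Functions.** Suppose that the Hessian $B$ at some stationary point $\hat x$ has $n$ distinct nonzero eigenvalues. For $b_1=f$ and $b_{k+1}=\frac12\Gamma(f,b_k)$, we have

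$$\nabla b_k(\hat x+v)=B^kv+O(\|v\|^2).$$

A Vandermonde determinant then shows that $r=n$.

This applies in every dimension $n\ge2$ to the test function of Ref. 1,

$$f(x)=1+\sum_{k=1}^nx_k^2/4000-\prod_{k=1}^n\cos(x_k/\sqrt k).$$

Its Hessian at the origin has the eigenvalues $1/2000+1/k$. With $c=0$ and $\frac12<e_1<e_2$, the trajectory from any regular point almost surely reaches the global minimizer after a finite length.

For the six-hump camel-back function, we may take $d=4$, so Theorem 5.1(i) requires $e_1>\frac14$. This agrees with the threshold seen in the experiments of Ref. 1.

**Failure for Smooth Functions.** Let $f=\|x\|^2-v(x)$, where $v\in C^\infty$ is supported in a small ball about a unit vector $z$, and $v(z)=2$. Then $f^*\le-1$. For an open set of initial points, the line through $x_0$ and the origin misses the ball. Any method that moves in the span of its gradients stays on this line, where $f\ge0$.

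**Failure for a Constant Sensitivity.** Given any $e>0$, take $c=0$ and

$$s=\frac{2x_1}{1+\|x\|^2},\qquad \Theta(s)=1-\tfrac34s^3,\qquad f=\big[(1+\|x\|^2)\,\Theta(s)\big]^{1/e}.$$

This function satisfies (2) and (3) with $ed=2$. It is not radially symmetric: the isolated local minimizer at the origin would have to be the center, but $f$ is not even.

The solutions of (1) are geodesics of the metric $f^{-2e}\|dx\|^2$. Under stereographic projection, this metric is $\frac14\Theta(s)^{-2}$ times the round metric of the sphere, and $s$ is a height function. Let $\vartheta$ be the angle between the trajectory and the meridian. By Clairaut's relation, the quantity

$$\sqrt{1-s^2}\;\Theta(s)^{-1}\sin\vartheta$$

is conserved. It equals one for the direction of steepest descent at any $x\ne0$ with $x_1=0$. It is less than $0.97$ wherever $s=\frac13$.

From an open set of initial points, the trajectory therefore stays in $\{s<\frac13\}$, where $f^e>\frac{35}{36}$. Yet $f^e=\frac12$ at $(1,0,\dots,0)^T$.

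In this example, $\nabla f$ is tangent to the hyperplane $x_1=0$, and no switching can lead out of that hyperplane. Some initial points must therefore be excluded from Theorem 5.1.

**Failure for Small Sensitivities.** Let $f$ be a positive definite homogeneous polynomial of degree $d$, let $c<0$, and let $e_2d\le1$. For $y=\frac12\|x\|^2$, we have

$$y''=1-ed\,f/(f-c)>0\qquad\text{whenever } y'=0.$$

So $y$ is eventually monotone. It cannot tend to zero, because $y''\to1$ as $x\to0$. Hence, $\liminf_{t\to\infty} f(x(t))>f^*$.

## 8. Summary and Conclusions

The derivatives of an analytic function at a regular point determine an affine space that contains a global minimizer, whenever one exists (Section 3). Generalized descent, started along the gradient, projects to a reduced space whose volume is controlled by that affine space (Section 4).

Suppose that the function grows at least like $\|x\|^d$ and is not radially symmetric. Then balanced random alternation between any two sensitivities above $1/d$ almost surely brings the trajectory arbitrarily close to the target level, or to the global minimum if the target is lower (Section 5). For targets below the minimum, a two-term iteration has the same guarantee (Section 6). Thus, analyticity not only excludes the local modifications considered in Ref. 1; under these conditions, it also suffices for global convergence.

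The results assume exact arithmetic and give no rate. They do not cover the restart heuristics of Ref. 1. It remains open how the length of the search depends on $r$ and on the geometry of the reduced space, and whether a deterministic switching rule has the same guarantee.

## References

1. GRIEWANK, A. O., *Generalized Descent for Global Optimization*, Journal of Optimization Theory and Applications, Vol. 34, pp. 11–39, 1981.
2. STEPHENS, C. P., and BARITOMPA, W., *Global Optimization Requires Global Information*, Journal of Optimization Theory and Applications, Vol. 96, pp. 575–588, 1998.
3. SOLIS, F. J., and WETS, R. J. B., *Minimization by Random Search Techniques*, Mathematics of Operations Research, Vol. 6, pp. 19–30, 1981.
4. GEMAN, S., and HWANG, C. R., *Diffusions for Global Optimization*, SIAM Journal on Control and Optimization, Vol. 24, pp. 1031–1043, 1986.
5. SNYMAN, J. A., and FATTI, L. P., *A Multi-Start Global Minimization Algorithm with Dynamic Search Trajectories*, Journal of Optimization Theory and Applications, Vol. 54, pp. 121–141, 1987.
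6. DE LUCA, G. B., and SILVERSTEIN, E., *Born-Infeld (BI) for AI: Energy-Conserving Descent (ECD) for Optimization*, Proceedings of the 39th International Conference on Machine Learning, 2022.
7. SUN, Y., WANG, H., HAYDEN, P., and BLANCHET, J., *Classical and Quantum Speedups for Non-Convex Optimization via Energy Conserving Descent*, arXiv:2604.13022, 2026.
8. BAKHTIN, Y., and HURTH, T., *Invariant Densities for Dynamical Systems with Random Switching*, Nonlinearity, Vol. 25, pp. 2937–2952, 2012.
9. BENAÏM, M., LE BORGNE, S., MALRIEU, F., and ZITT, P. A., *Qualitative Properties of Certain Piecewise Deterministic Markov Processes*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, Vol. 51, pp. 1040–1075, 2015.
10. LEIMKUHLER, B., NOORIZADEH, E., and THEIL, F., *A Gentle Stochastic Thermostat for Molecular Dynamics*, Journal of Statistical Physics, Vol. 135, pp. 261–277, 2009.
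11. MARINARI, E., and PARISI, G., *Simulated Tempering: A New Monte Carlo Scheme*, Europhysics Letters, Vol. 19, pp. 451–458, 1992.
12. McLACHLAN, R. I., and MURUA, A., *The Lie Algebra of Classical Mechanics*, Journal of Computational Dynamics, Vol. 6, pp. 345–360, 2019.
13. MENDES, R. A. E., and RADESCHI, M., *Laplacian Algebras, Manifold Submetries, and the Inverse Invariant Theory Problem*, Geometric and Functional Analysis, Vol. 30, pp. 536–573, 2020.
14. KRENER, A. J., *A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems*, SIAM Journal on Control, Vol. 12, pp. 43–52, 1974.
15. AGAZZI, A., MATTINGLY, J. C., and MELIKECHI, O., *Random Splitting of Fluid Models: Unique Ergodicity and Convergence*, Communications in Mathematical Physics, Vol. 401, pp. 497–549, 2023.
16. ALEXANDROV, A. D., *A Characteristic Property of Spheres*, Annali di Matematica Pura ed Applicata, Vol. 58, pp. 303–315, 1962.
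17. HOROWITZ, A. M., *A Generalized Guided Monte Carlo Algorithm*, Physics Letters B, Vol. 268, pp. 247–252, 1991.
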